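# Capping the Optimizer Uniformly over All Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer who plays $T$ rounds against a no-swap-regret learner earns at most the Stackelberg value per round, plus $o(T)$ in total. This error term depends on the game, and for standard algorithms it is linear in $T$ in some game at every horizon. We ask: (a) what exactly can the optimizer gain against a given transcript? (b) can a learner who sees only its own rewards bound this gain uniformly over all games? (c) what can be done in polynomial time? Our main result is a learner with $N$ actions against whom the gain is $O(N^3\sqrt{T\log (NT)})$ in every game, with no dependence on the payoffs or on the number of optimizer actions. The dependence on $T$ is optimal up to the logarithm. The result extends to Bayesian and polytope games.

## 1 Introduction

How long must a learner play before it is safe from manipulation? Suppose that one player in a repeated game runs a learning algorithm, and that the other, the optimizer, knows the algorithm and exploits it. The natural benchmark for the optimizer is the Stackelberg value $\mathsf{Val}(G)$. We call the amount by which the optimizer's total payoff exceeds $\mathsf{Val}(G)T$ the *gain*.

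Deng, Schneider and Sivan (2019) proved that low swap regret keeps the gain at $o(T)$. Mansour, Mohri, Schneider and Sivan (2022) proved the converse: swap regret $R$ can be turned into a gain of $R/2$ in some game. They also showed that low *polytope swap regret* keeps the gain at $o(T)$ in Bayesian games, and more generally in polytope games.

These upper bounds fix the game first and then let $T$ grow. The hidden constant is a condition number of the game, which is unbounded even for two learner actions. The learner in this model sees only its own rewards, so it cannot tell when the guarantee starts to apply. Later work removes the condition number only for learners who know their payoff matrix and observe the optimizer's strategies, and its bounds grow with the number of optimizer actions (Arunachaleswaran et al., 2025).

**Questions.** First, swap regret determines the gain only up to a game-dependent factor. Which quantity determines it exactly? Second, can the quantifiers be exchanged? That is, does some learning algorithm have a single sublinear bound on the gain that holds in all games?

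### 1.1 Our Results

For the first question, the largest gain over all games consistent with a transcript *equals* the $\ell_1$ distance from the learner's play to play with no swap regret (Theorem 3). This replaces the bound $R/2$ of Mansour et al. by an identity. The distance can be linear in $T$ when the swap regret is almost zero.

Our main result answers the second question. There is a deterministic learner, which sees only its own rewards, such that in **every** game with $N$ learner actions the optimizer earns at most

$$\mathsf{Val}(G)\,T+O\big(N^3\sqrt{T\log(NT)}\big)$$

(Theorem 8). The constant is absolute. We know of no earlier uniform $o(T)$ bound in this model. For Bayesian and polytope games the same holds with $N$ replaced by the number of pure strategies (Corollary 11).

If the learner's payoffs have polynomially many bits, a second algorithm reduces the gain to $O(N\sqrt{T\log(NT)})$ (Theorem 9). Every algorithm concedes $\Omega(\min\{T,\sqrt{NT}\})$ in some such game (Theorem 10). Thus the exponent of $T$ is optimal. Moreover, a small average gain requires $\Omega(N)$ rounds, whereas any constant average swap regret is attainable in $\mathrm{polylog}(N)$ rounds. We do not determine the optimal dependence on $N$.

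**Efficient algorithms.** The two algorithms above are not computationally efficient. Appendix B gives a polynomial-time learner with gain $O(N\sqrt{T\log(\kappa NT)})$, given a bound $\kappa$ on the condition number. The bound obtained from swap regret is linear in $\kappa$.

### 1.2 Related Work

The closest papers are Mansour et al. (2022) and Arunachaleswaran et al. (2025). Appendix A compares our bounds with other known ones and credits the techniques that we borrow.

## 2 Model and preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$, where $N\ge2$, and let $\Delta(S)$ be the set of distributions on $S$. Logarithms are natural, and $O(\cdot)$ hides absolute constants. The main theorem is proved in the body. The proofs of Theorems 9 and 10 are in Appendix C.

### 2.1 Games and equilibria

A *standard game* $G$ consists of payoffs $u_O,u_L:[M]\times[N]\to[-1,1]$ for the optimizer and the learner, extended bilinearly to mixed strategies. Its Stackelberg value is

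$$\mathsf{Val}(G)=\max_{\alpha\in\Delta([M])}\ \max_{j\in\mathsf{BR}(\alpha)}u_O(\alpha,j),\qquad \mathsf{BR}(\alpha)=\arg\max_{j}u_L(\alpha,j).$$

In round $t$ the optimizer plays $\alpha^t\in\Delta([M])$ and the learner plays $\beta^t\in\Delta([N])$. We define

$$\mathsf{Gain}=\sum_{t=1}^Tu_O(\alpha^t,\beta^t)-\mathsf{Val}(G)\,T.$$

### 2.2 Learning algorithms and swap regret

We use the model of Mansour et al. After round $t$ the learner sees the reward vector $r^t=u_L(\alpha^t,\cdot)\in[-1,1]^N$. A learning algorithm chooses $\beta^t$ deterministically from $N$, $T$ and the *history* $r^1,\dots,r^{t-1}$. The gain is additive over time, so the doubling trick removes the need to know $T$. The swap regret is

$$\mathsf{SwapReg}=\sum_j\max_k\sum_t\beta^t_j(r^t_k-r^t_j).$$

### 2.3 Certificates for the Stackelberg value

A *row* for action $j$ is a nonnegative vector $\lambda=(\lambda_k)_{k\ne j}$. Its *drift*, *clipped drift* and *spread* at $r\in\mathbb R^N$ are

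$$d_j(\lambda,r)=\sum_{k\ne j}\lambda_k(r_k-r_j),\qquad \phi_j(\lambda,r)=\min\{1,d_j(\lambda,r)\},\qquad v_j(\lambda,r)=\sum_{k\ne j}\lambda_k|r_k-r_j|.$$

A *rate matrix* $\Lambda=(\lambda_{jk})_{j\ne k}$ has one row $\lambda_j$ for each action, and defines a continuous-time Markov chain. A distribution $y$ is *stationary* for $\Lambda$ if $\sum_jy_jd_j(\lambda_j,r)=0$ for all $r\in\mathbb R^N$. One always exists.

If all rates are positive, the stationary distribution $y(\Lambda)$ is unique. By the Markov chain tree theorem (see Anantharam and Tsoucas, 1989), $y(\Lambda)_j$ is then proportional to the sum of $\prod_{e\in\tau}\lambda_e$ over the spanning trees $\tau$ directed towards $j$.

**Lemma 1.** *Every standard game has a rate matrix $\Lambda$, called a certificate, such that for all $i$ and $j$,*

$$\tfrac12\big(u_O(i,j)-\mathsf{Val}(G)\big)\le d_j\big(\lambda_j,u_L(i,\cdot)\big).$$

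*Proof.* Fix $j$. Suppose that a nonzero $\alpha\ge0$ satisfies $\sum_i\alpha_i(u_L(i,k)-u_L(i,j))\le0$ for all $k$. Then $j$ is a best response to $\alpha/\|\alpha\|_1$, so $\sum_i\alpha_i(u_O(i,j)-\mathsf{Val}(G))\le0$. Farkas' lemma gives $\lambda_j$. ∎

Put $s^t_j=\frac12(u_O(\alpha^t,j)-\mathsf{Val}(G))$. For any certificate, linearity gives

$$\mathsf{Gain}=2\sum_{t,j}\beta^t_js^t_j,\qquad -1\le s^t_j\le\phi_j(\lambda_j,r^t).\tag{1}$$

The *condition number* $\kappa(G)$ is the least $\kappa\ge3$ such that some certificate has all entries at most $\kappa$. Equation (1) yields $\mathsf{Gain}\le2N\kappa(G)\,\mathsf{SwapReg}$, a quantitative form of the known cap.

If each $u_L(i,j)$ is a ratio of $b$-bit integers, then $\log\kappa(G)=O(N^2b)$. To see this, take each $\lambda_j$ to be a vertex of its feasible polyhedron and apply Cramer's rule. The numerator is at most $2^NN!$ in absolute value, and the denominator is at least $2^{-N^2b}$.

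We will use the fact that drifts bounded from below force bounded spreads at the actions with large stationary mass.

**Lemma 2.** *Let $y$ be stationary for $\Lambda$. Suppose that $d_i(\lambda_i,r)\ge-c_i$ for all $i$, where $c_i\ge0$. Then $y_jv_j(\lambda_j,r)\le2\sum_iy_ic_i$ for every $j$.*

*Proof.* Let $h_i=\max\{r_i-r_j,0\}$. If $r_i>r_j$, then $d_i(\lambda_i,h)\ge d_i(\lambda_i,r)\ge-c_i$. Otherwise $h_i=0$, so $d_i(\lambda_i,h)\ge0$. Stationarity applied to $h$ gives $y_jd_j(\lambda_j,h)\le\sum_{i\ne j}y_ic_i$. The claim follows from $v_j(\lambda_j,r)=2d_j(\lambda_j,h)-d_j(\lambda_j,r)\le 2d_j(\lambda_j,h)+c_j$. ∎

## 3 Standard games

### 3.1 The exact gain of a transcript

Given rewards $r^1,\dots,r^T$, let $\mathcal W$ be the set of nonnegative arrays $(w^t_j)$ of total mass $T$ such that $\sum_tw^t_j(r^t_k-r^t_j)\le0$ for all $j,k$. Define

$$\mathsf{SwapDist}=\min_{w\in\mathcal W}\sum_{t,j}|\beta^t_j-w^t_j|.$$

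**Theorem 3.** *Fix a transcript $(r^t,\beta^t)_{t\le T}$. The maximum of $\mathsf{Gain}$, over all standard games and optimizer strategies that produce these rewards, equals $\mathsf{SwapDist}$.*

*Proof.* Let $w\in\mathcal W$. Each action $j$ of positive mass is a best response to the average of the $\alpha^t$ with weights $w^t_j$. Hence $\sum_{t,j}w^t_ju_O(\alpha^t,j)\le\mathsf{Val}(G)T$, and so $\mathsf{Gain}\le\|\beta-w\|_1$.

Conversely, $\mathcal W$ is nonempty, compact and convex. By the minimax theorem, some $u\in[-1,1]^{T\times N}$ has $\langle\beta-w,u\rangle\ge\mathsf{SwapDist}$ for all $w\in\mathcal W$. Take the game with $M=T$, $u_L(t,\cdot)=r^t$ and $u_O=u$, and let $(\alpha,j)$ attain its Stackelberg value. The array with $w^t_j=T\alpha_t$ and zeros elsewhere lies in $\mathcal W$, and $\langle w,u\rangle=\mathsf{Val}(G)T$. Playing action $t$ in round $t$ therefore gains at least $\mathsf{SwapDist}$. ∎

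**Remark 4.** Clearly $\mathsf{SwapDist}\ge\mathsf{SwapReg}/2$, but no reverse inequality holds. Suppose that action $k$ always has reward $\varepsilon>0$ and all other actions have reward $0$. Then $\mathsf{SwapReg}\le\varepsilon T$, while $\mathsf{SwapDist}=2\sum_t(1-\beta^t_k)$.

Now take any algorithm that is continuous in the rewards, such as that of Blum and Mansour (2007) run with Hedge. Let $k$ be the action it plays least when all rewards are zero. For small enough $\varepsilon$, the optimizer gains at least $T-1$. Such algorithms therefore have no uniform sublinear guarantee.

### 3.2 Learning against tests

By (1), the learner should keep the clipped drift of the unknown certificate small on the rounds where each action is played. We treat candidate rows as experts. One difficulty is that a wrong candidate may have an arbitrarily negative drift on a new reward. Such a candidate is discarded, and the next lemma uses the weight it loses to pay for the round.

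A *test* $\theta$ for action $j$ specifies, after each history, a set of reward vectors that it *accepts* and a *score* $a^t_\theta:[-1,1]^N\to[-2,1]$. The score is zero on rejected vectors. A test is *alive* as long as it has accepted every reward.

**Lemma 5.** *For each action $j$, let $\Theta_j$ be a countable family of tests with a positive prior $\pi_j$, containing a test that accepts everything. Suppose that each history determines a nonempty set $U^t\subseteq[N]$ and a bounded function $e^t\ge0$ with the following property.*

> $(*)$ *For every choice of alive tests $\theta_j\in\Theta_j$, $j\in U^t$, there is $y\in\Delta(U^t)$ such that $\sum_{j\in U^t}y_ja^t_{\theta_j}(r)\le e^t(r)$ for every $r$ that all these tests accept.*

*Then for each $\eta\in(0,1/4]$ there is an algorithm with $\beta^t\in\Delta(U^t)$ such that any tests $\theta_1,\dots,\theta_N$ that are alive at the end satisfy*

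$$\sum_{t,j}\beta^t_ja^t_{\theta_j}(r^t)\le\frac1\eta\sum_j\log\frac1{\pi_j(\theta_j)}+5\eta T+2\sum_te^t(r^t).$$

*Proof.* In round $t$, give an alive test $\theta\in\Theta_j$ the weight $\pi_j(\theta)\prod_{u<t}(1+\eta\beta^u_ja^u_\theta(r^u))$, and give the other tests weight zero. Let $W^t_j>0$ be the total weight in $\Theta_j$, and let $q_j$ be the normalized weights. Define

$$A_j(r)=\mathbb E_{\theta\sim q_j}a^t_\theta(r),\qquad K_j(r)=q_j\{\theta\text{ rejects }r\},\qquad K=\sum_{j\in U^t}K_j.$$

We claim that some $\beta^t\in\Delta(U^t)$ satisfies

$$\sum_j\beta^t_jA_j(r)\le\eta+2e^t(r)+K(r)/\eta\qquad\text{for all }r.\tag{2}$$

Fix a finitely supported distribution over $r$, and write bars for expectations under it. Let $\gamma=\min_{j\in U^t}\bar A_j$, and suppose that $\gamma>0$. Scores are at most $1$, so for each $j\in U^t$ the tests with $\bar a^t_\theta\ge\gamma/2$ have $q_j$-mass at least $\gamma/2$. One of them, $\theta_j$, rejects with probability at most $2\bar K_j/\gamma$.

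Apply $(*)$ to these tests. A union bound over their rejections gives

$$\gamma/2\le\sum_jy_j\bar a^t_{\theta_j}\le\bar e^t+2\bar K/\gamma.$$

Thus $\gamma\le2\bar e^t+2\sqrt{\bar K}\le2\bar e^t+\eta+\bar K/\eta$. This also holds when $\gamma\le0$.

We have shown that every point in the convex hull of the vectors $(A_j(r)-2e^t(r)-K(r)/\eta)_{j\in U^t}$ has a coordinate at most $\eta$. The minimax theorem, applied to the compact closure of this hull, gives (2).

The algorithm plays this $\beta^t$. Since $W^{t+1}_j/W^t_j=1-K_j(r^t)+\eta\beta^t_jA_j(r^t)$, inequality (2) implies

$$\sum_j\log W^{T+1}_j\le\eta^2T+2\eta\sum_te^t(r^t).$$

On the other hand, $W_j^{T+1}$ is at least the final weight of $\theta_j$. Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,

$$\sum_j\log W^{T+1}_j\ge\sum_j\log\pi_j(\theta_j)+\eta\sum_{t,j}\beta^t_ja^t_{\theta_j}(r^t)-4\eta^2T.$$

Combining the last two displays proves the lemma. ∎

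### 3.3 Banning actions

The second difficulty is that certificates range over unbounded scales. We will approximate a row only while it is moderate relative to the rewards seen so far, and we will ban any action whose row could be large. We must then verify $(*)$ using only the remaining actions.

Let $T\ge2$ and $B=NT$. Split the rounds into $J=\lceil T/n\rceil$ consecutive *blocks* of length at most $n$. For $b\in[J+1]$, define the *scale*

$$D^b_{jk}=\max\{|r^u_k-r^u_j|:\ u\text{ lies in a block before }b\},\qquad D^1_{jk}=0.$$

In round $t$ of block $b$, action $j$ is *banned* if some row $\lambda$ for $j$ satisfies

$$d_j(\lambda,r^u)\ge-1\ \text{ for all }u<t,\qquad\text{and}\qquad\lambda_kD^b_{jk}>B\ \text{ for some }k.\tag{3}$$

Such a row has spread greater than $B$ at some reward before block $b$.

Let $U^t$ be the set of actions that are not banned. It is nonempty. Otherwise the rows in (3) would form a rate matrix, and Lemma 2 would give $y_j<2/B\le1/N$ for every $j$, where $y$ is stationary. Within a block, $U^t$ can only grow. Each block therefore splits into at most $N$ *phases* on which $U^t$ is constant.

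A row $\lambda$ for $j$ is *moderate* in block $b$ if, for each $k$, either $\lambda_k=0$ or $B^{-3}\le\lambda_kD^b_{jk}\le B$. It is *admissible* if it is moderate and $d_j(\lambda,r^u)\ge-2$ for all $u$ before block $b$. The zero row is admissible.

We do not approximate the rows of banned actions. We approximate only their effect on stationary distributions, which has bounded complexity at any scale.

**Lemma 6.** *For each block there is a set $\mathcal H$ of positive rate matrices, depending only on the scales of that block, with $\log|\mathcal H|=O(N^3\log(NT))$ and the following property. For every positive rate matrix $\Gamma$ there is $\Gamma'\in\mathcal H$ such that*

$$\|y(\Lambda+\Gamma)-y(\Lambda+\Gamma')\|_1\le1/T\qquad\text{for every }\Lambda\text{ with moderate rows}.$$

*Proof.* Form a multigraph with a $\Gamma$-arc $j\to k$ for each $j\ne k$, and a parallel $\Lambda$-arc whenever $D^b_{jk}>0$. It has at most $Q=(2N)^N$ rooted spanning trees. By the tree theorem, $y(\Lambda+\Gamma)$ is the law of the root of a tree drawn in proportion to the product of its rates.

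Let $c=(\log\gamma_{jk})_{j\ne k}$, where the $\gamma_{jk}$ are the entries of $\Gamma$. The weight of a tree $\tau$ is $\rho_\tau\exp(L_\tau(c))$, where

$$L_\tau(c)=\sum_{\Gamma\text{-arcs }e\in\tau}c_e-\sum_{\Lambda\text{-arcs }e\in\tau}\log D^b_e,\qquad\rho_\tau=\prod_{\Lambda\text{-arcs }e\in\tau}\lambda_eD^b_e.$$

The affine function $L_\tau$ does not depend on $\Lambda$, and $\rho_\tau\in\{0\}\cup[B^{-3N},B^N]$.

Let $\xi=1/(6T)$, and let $W$ be the least multiple of $\xi$ with $e^{-W}B^{4N}\le\xi/Q$. Consider the inequalities $L_\tau(c)-L_{\tau'}(c)\ge z$, for all trees $\tau,\tau'$ and all multiples $z$ of $\xi$ in $[-W,W]$. Their number $h$ satisfies $\log h=O(N\log(NT))$. Any $h$ affine inequalities in fewer than $N^2$ variables have at most $(h+1)^{N^2}$ truth patterns. Let $\mathcal H$ contain one matrix for each pattern that occurs.

Suppose that $c$ and $c'$ have the same pattern, and fix $\Lambda$. Let $\tau_0$ maximize $L_\tau(c)$ among the trees with $\rho_\tau>0$. Such trees exist, since a tree of $\Gamma$-arcs has $\rho_\tau=1$. Let $w$ and $w'$ be the tree weights under $c$ and $c'$, scaled so that $w_{\tau_0}=w'_{\tau_0}=1$. For a tree with $\rho_\tau>0$ there are two cases.

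- If $L_\tau-L_{\tau_0}<-W$ at $c$, the same holds at $c'$. Then $w_\tau,w'_\tau\le\xi/Q$.
- Otherwise the values of $L_\tau-L_{\tau_0}$ at $c$ and $c'$ lie in a common interval of length $\xi$. Then $|w_\tau-w'_\tau|\le2\xi w_\tau$.

Since $\|w\|_1\ge1$, we get $\|w-w'\|_1\le3\xi\|w\|_1$. The two tree distributions are therefore within $6\xi=1/T$ in $\ell_1$, and so are the laws of their roots. ∎

We now learn a suitable member of $\mathcal H$ in each phase by elimination.

**Lemma 7.** *There are functions $e^t\ge0$, bounded and determined by the history, with the following two properties.*

1. *For any admissible rows $(\lambda_j)_{j\in U^t}$ there is $y\in\Delta(U^t)$ such that $\sum_{j\in U^t}y_j\phi_j(\lambda_j,r)\le e^t(r)$ whenever $d_j(\lambda_j,r)\ge-2$ for all $j\in U^t$.*
2. *On every reward sequence, $\sum_te^t(r^t)=O(JN^4\log(NT))$.*

*Proof.* Fix a phase, with block $b$ and unbanned set $U$. Extend any family of admissible rows $(\lambda_j)_{j\in U}$ by zero rows to a rate matrix $\Lambda$. For positive $\Gamma$, obtain $y^\Gamma(\Lambda)\in\Delta(U)$ from $y(\Lambda+\Gamma)$ by moving the mass of the banned actions to the first element of $U$.

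Say that $r$ *refutes* $\Gamma$ if some such $\Lambda$ has $d_j(\lambda_j,r)\ge-2$ for all $j\in U$ and

$$\sum_{j\in U}y^\Gamma(\Lambda)_j\,\phi_j(\lambda_j,r)>21/T.\tag{4}$$

Let $\mathcal H^t$ consist of the members of $\mathcal H$ that are not refuted by any reward of this phase before round $t$.

We first show that $\mathcal H^t$ is nonempty. Give each banned action a row satisfying (3) in round $t$, and give each action in $U$ the zero row. Add a small positive constant to all entries, and call the result $\Gamma$. If the constant is small enough, then for all $u<t$,

$$d_j(\gamma_j,r^u)\ge-2\quad(j\notin U),\qquad d_j(\gamma_j,r^u)\ge-1/T\quad(j\in U).$$

Take any $\Lambda$ as above, and let $y=y(\Lambda+\Gamma)$. At every reward before block $b$, every row of $\Lambda+\Gamma$ has drift at least $-3$. Each banned row has spread greater than $B$ at one of these rewards. By Lemma 2, each banned action has mass at most $6/B$, so their total mass is at most $6/T$. Stationarity now gives, for all $u<t$,

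$$\sum_{j\in U}y_j\phi_j(\lambda_j,r^u)\le\sum_{j\in U}y_jd_j(\lambda_j,r^u)=-\sum_{j\in[N]}y_jd_j(\gamma_j,r^u)\le\frac{13}T.$$

Suppose that $d_j(\lambda_j,r^u)\ge-2$ for all $j\in U$, so that the clipped drifts lie in $[-2,1]$. Moving the banned mass adds at most $6/T$ to the left side. Replacing $\Gamma$ by the matrix $\Gamma'$ of Lemma 6 adds at most $2/T$. Since $\Gamma'$ does not depend on $\Lambda$, no $r^u$ with $u<t$ refutes it. Hence $\Gamma'\in\mathcal H^t$.

Let $p^t(r)$ be the fraction of $\mathcal H^t$ that $r$ refutes, and set $e^t(r)=21/T+p^t(r)$. The left side of (4) never exceeds $1$. So property 1 holds with $y$ equal to the average of $y^\Gamma(\Lambda)$ over $\Gamma\in\mathcal H^t$.

Within a phase, $|\mathcal H^{t+1}|=(1-p^t(r^t))|\mathcal H^t|$, and the set is nonempty in the last round. Hence the $p^t(r^t)$ sum to at most $\log|\mathcal H|+1$ over the phase. There are at most $JN$ phases, which gives property 2. ∎

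### 3.4 A uniform cap

**Theorem 8.** *For all $N$ and $T$ there is a learning algorithm such that, in every standard game with $N$ learner actions and against every optimizer,*

$$\mathsf{Gain}=O\big(N^3\sqrt{T\log(NT)}\big).$$

*Proof.* Set $n=\lceil N\sqrt{T\log(NT)}\rceil$ and $\eta=\frac N4\sqrt{\log(NT)/T}$. If $n>T$, the trivial bound $\mathsf{Gain}\le2T$ suffices. Otherwise $T\ge2$ and $\eta\le1/4$.

*The tests.* A test for $j$ is given by a stopping block $\sigma\in[J+1]$ and, for each $k\ne j$, a starting block $b_k\in[J+1]\cup\{\infty\}$ and an integer $m_k\in\{0,\dots,B^4\}$. In block $b$ the test proposes the row

$$\hat\lambda_k=\begin{cases}m_kB^{-3}/D^{b_k}_{jk}&\text{if }b_k\le b\text{ and }D^{b_k}_{jk}>0,\\0&\text{otherwise.}\end{cases}$$

Call block $b$ *regular* for the test if $b<\sigma$ and no $b_k$ equals $b+1$. The test uses $\hat\lambda$ if the block is regular and $\hat\lambda$ is admissible. Otherwise it uses the zero row. It accepts $r$ if the row in use has drift at least $-2$, and its score is then the clipped drift.

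The logarithm of the number of tests for $j$ is $O(N\log(NT))$. Tests with $\sigma=1$ accept everything. Every row in use is admissible, so Lemma 7 gives $(*)$. We run the algorithm of Lemma 5 with uniform priors and the sets $U^t$ of Section 3.3.

*A test that tracks the certificate.* Fix a game, a certificate and a play of the optimizer. Fix $j$, and let $\lambda$ be row $j$ of the certificate. By (1), $d_j(\lambda,r^t)\ge-1$ for all $t$.

Let $\sigma$ be the first $b\in[J]$ such that $\lambda_kD^{b+1}_{jk}>B$ for some $k$, or $J+1$ if there is none. Then $\lambda_kD^b_{jk}\le B$ for all $k$ and all $b\le\sigma$. Let $b_k$ be the first $b\le\sigma$ with $\lambda_kD^b_{jk}\ge1/B$, and put $m_k=\lfloor B^3\lambda_kD^{b_k}_{jk}\rfloor$. If there is no such $b$, put $b_k=\infty$ and $m_k=0$. These choices define a test $\theta_j$.

In a regular block $b$, every $k$ satisfies

$$0\le(\lambda_k-\hat\lambda_k)D^{b+1}_{jk}\le1/B.$$

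Indeed, if $b_k\le b$, the middle term is at most $B^{-3}D^{b+1}_{jk}/D^{b_k}_{jk}\le B^{-3}B^2$. Otherwise $b_k>b+1$ and $b+1\le\sigma$, so $\hat\lambda_k=0$ and $\lambda_kD^{b+1}_{jk}<1/B$.

The drifts of $\lambda$ and $\hat\lambda$ thus differ by at most $N/B=1/T$ at every reward up to the end of block $b$. Also, each nonzero $\hat\lambda_k$ satisfies $B^{-3}\le\hat\lambda_kD^b_{jk}\le\lambda_kD^b_{jk}\le B$. So $\hat\lambda$ is admissible, and the test accepts every reward in the block. In other blocks it uses the zero row. Hence $\theta_j$ is alive at the end.

*Summing up.* For each $j$ there are three kinds of block.

- In a regular block, $s^t_j\le a^t_{\theta_j}(r^t)+1/T$ by (1).
- In a block $b>\sigma$, the row $\lambda$ satisfies (3). So $j$ is banned and $\beta^t_j=0$.
- At most $N$ blocks remain, namely $\sigma$ and the blocks $b_k-1$. There $s^t_j\le1$ and the score is zero.

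By (1) and Lemmas 5 and 7,

$$\tfrac12\mathsf{Gain}\le1+N^2n+\sum_{t,j}\beta^t_ja^t_{\theta_j}(r^t)=O\Big(N^2n+\frac{N^2\log(NT)}\eta+\eta T+JN^4\log(NT)\Big).$$

Since $J\le2T/n$, this is the claimed bound. ∎

By Theorem 3, the algorithm has $\mathsf{SwapDist}=O(N^3\sqrt{T\log(NT)})$ on every reward sequence. In particular, it has low swap regret.

### 3.5 Dependence on the number of actions

A doubly logarithmic dependence on the condition number buys a better dependence on $N$.

**Theorem 9.** *There is a learning algorithm, depending only on $N$ and $T$, such that in every standard game*

$$\mathsf{Gain}=O\left(N\sqrt{T\log(NT)}\,\Big(1+\frac{\log\log\kappa(G)}{\log(NT)}\Big)\right).$$

*In particular, the gain is $O(N\sqrt{T\log(NT)})$ if the entries of $u_L$ are ratios of integers with at most $NT$ bits.*

Any fixed polynomial bound on the bit length changes only the constant. For such games the next theorem matches this bound up to a factor $\sqrt{N\log(NT)}$.

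**Theorem 10.** *Let $N\ge4$ and $h=\min\{\lfloor N/4\rfloor,T\}$. For every learning algorithm there is a standard game with $M=2h$, and with $u_L$ taking values in $\{-1,0,\frac1{8T}\}$, in which the optimizer can gain at least $\sqrt{hT}/16$.*

**Question 1.** Is there a learner with gain $\sqrt{NT}\cdot\mathrm{polylog}(NT)$ in every standard game?

## 4 Bayesian games

In a Bayesian game the learner privately observes a context $c\in[C]$, drawn with known probability $p_c$, and both payoffs may depend on $c$. The learner's pure strategies are the $N^C$ maps from contexts to actions. After each round the learner sees its reward for every action in every context.

More generally, in a *polytope game* the learner picks a point $x$ in a polytope $\mathcal P$, and the optimizer picks a pair $(r,s)$ in a polytope $\mathcal Q$. Their payoffs are $\langle r,x\rangle$ and $\langle s,x\rangle$, which we normalize to lie in $[-1,1]$. The learner knows $\mathcal P$ and observes only $r$. Bayesian games are the case $\mathcal P=\Delta([N])^C$.

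**Corollary 11.** *(i) If $\mathcal P$ has $V\ge2$ vertices, one learning algorithm has $\mathsf{Gain}=O(V^3\sqrt{T\log(VT)})$ in every polytope game over $\mathcal P$. For Bayesian games, $V=N^C$.*

*(ii) One learning algorithm has $\mathsf{Gain}=O\big(\sqrt{N^{C+1}C\,T\log(N^CT)}\big)$ in every Bayesian game in which all $p_c$ and $u_L(i,j,c)$ are ratios of integers with at most $NT$ bits.*

*Proof.* (i) Consider the standard game whose actions are the vertices of $\mathcal Q$ and $\mathcal P$. It has the same Stackelberg value. This is because the best responses form a face of $\mathcal P$, and the optimizer's payoff on that face is maximized at a vertex. Run the algorithm of Theorem 8 on the rewards of the vertices, and play the mean of its distribution.

(ii) A pure strategy is a best response if and only if no change in a single context improves it. The proof of Lemma 1 therefore gives a certificate in which each row is supported on these $C(N-1)$ neighbors. By Cramer's rule as in Section 2.3, its entries can be taken to be at most $\exp(\mathrm{poly}(N,C,T))$.

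Now repeat the proof of Theorem 9 on $N^C$ actions, with tests supported on the neighbors. The prior term in Lemma 5 is $O(L/\eta)$ for $L=N^{C+1}C\log(N^CT)$. Take $\eta=\sqrt{L/T}$. If this exceeds $1/4$, the claim is trivial. ∎

Part (i) gives an algorithm for which the game-dependent $o(T)$ in Theorem 6 of Mansour et al. becomes a uniform bound. The bound in (ii) exceeds their polytope swap regret bound $O(\sqrt{TV\log V})$ by a factor of only $O(\sqrt{NC\log(2T)})$. Like theirs, it is exponential in $C$.

## Appendix A. Related Work

**Characterizations.** Rubinstein and Zhao (2024) proved that low polytope swap regret is necessary for the Stackelberg cap in Bayesian games without negligible contexts. Arunachaleswaran et al. (2025) extended this to learners who see only their rewards in polytope games. For learners who know the game, they showed that profile swap regret is the right notion. These characterizations concern the limit $T\to\infty$ in each game.

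**Rates.** Lin and Chen (2024) bound the gain by the swap regret divided by the inducibility gap of the game, up to a constant. Hartline (2026, Section 6.3) points out that the convergence can be very slow.

The approachability algorithms of Arunachaleswaran et al. (2025), Anagnostides et al. (2026) and Collina et al. (2026) bring the empirical play close in Euclidean norm to the convex hull of best-response profiles. In a standard game this gives a gain of $O(\sqrt{MNT})$, provided that the learner knows $u_L$ and observes the optimizer's play. Our bounds need neither assumption and do not depend on $M$. When those assumptions hold and $M$ is small, their bound is better.

For swap regret itself, Ito (2020) gives a lower bound for long horizons. Dagan et al. (2024) and Peng and Rubinstein (2024) attain any constant average swap regret in $\mathrm{polylog}(N)$ rounds. Theorem 10 rules out an analogous result for the gain.

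**Techniques.** The quantity $\mathsf{SwapDist}$ is an $\ell_1$ version of the profile swap distance of Arunachaleswaran et al., taken in the game with one optimizer action per round that Mansour et al. use. It is also analogous to the distance from calibration (Błasiok et al., 2023). Playing a stationary distribution follows Blum and Mansour (2007). Lemma 5 combines multiplicative weights with a minimax step in each round, as in Lee et al. (2022). The counting in Lemma 7 is the halving argument (Littlestone, 1988). Anagnostides et al. (2022) used a log barrier and the tree theorem to stabilize stationary distributions, and Appendix B builds on that idea. The reduction to vertices in Section 4 is due to Mansour et al.

## Appendix B. Algorithmic considerations

**Theorem 12.** *Given $N$, $T$ and $\kappa$, there is a learning algorithm with $\mathsf{Gain}=O(N\sqrt{T\log(\kappa NT)})$ in every standard game with $\kappa(G)\le\kappa$. Its running time is polynomial in $N$, $T$, $\log\kappa$ and the bit length of the rewards.*

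*Proof.* For a positive rate matrix, let $Z(\Lambda)=\sum_\tau\prod_{e\in\tau}\lambda_e$, summed over all rooted spanning trees. Let $P_\Lambda$ be the corresponding distribution on trees. We use the regularizer

$$R(\Lambda)=\log Z(\Lambda)-\sum_e\log\lambda_e.$$

Given $\Lambda$ and $\Lambda'$, write $p_e=P_{\Lambda'}(e\in\tau)$ and $z_e=\lambda_e/\lambda'_e$. The partial derivatives of $R$ at $\Lambda'$ are $(p_e-1)/\lambda'_e$. Also $\mathrm{KL}(P_{\Lambda'}\|P_\Lambda)=\log\frac{Z(\Lambda)}{Z(\Lambda')}-\sum_ep_e\log z_e$. The Bregman divergence of $R$ is therefore

$$D_R(\Lambda,\Lambda')=\mathrm{KL}(P_{\Lambda'}\|P_\Lambda)+\sum_e(1-p_e)(z_e-1-\log z_e)\ge\tfrac12\|y(\Lambda)-y(\Lambda')\|_1^2,\tag{5}$$

by Pinsker's inequality and the tree theorem. In particular, $R$ is convex.

Let $\delta=1/(4NT)$ and $\eta=N\sqrt{\log(\kappa NT)/T}$. Let $\mathcal K^t$ be the polytope of rate matrices with entries in $[\delta,2\kappa]$ and with $d_j(\lambda_j,r^u)\ge-2$ for all $j$ and all $u\le t$. Define the concave function

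$$F^t(\Lambda)=\eta\sum_{u\le t}\sum_j\beta^u_j\phi_j(\lambda_j,r^u)-R(\Lambda).$$

In round $t$, the algorithm finds a point of $\mathcal K^{t-1}$ that maximizes $F^{t-1}$ to within $\eta^2$, and plays its stationary distribution. The function $Z$ is a sum of $N$ determinants by the matrix-tree theorem, and $\mathcal K^{t-1}$ contains all matrices with entries in $[\delta,2\delta]$. So the ellipsoid method finds such a point in polynomial time.

Let $\Lambda^t$ be an exact maximizer. First-order optimality and (5) give

$$F^{t-1}(\Lambda)\le F^{t-1}(\Lambda^t)-\tfrac12\|y(\Lambda)-y(\Lambda^t)\|_1^2\qquad\text{for all }\Lambda\in\mathcal K^{t-1}.$$

In particular, $\|\beta^t-y(\Lambda^t)\|_1\le\sqrt2\eta$.

Now take $\Lambda\in\mathcal K^t$, and put $x=\|y(\Lambda)-y(\Lambda^t)\|_1$. The numbers $\phi_j(\lambda_j,r^t)$ lie in $[-2,1]$ and have nonpositive mean under $y(\Lambda)$. Their mean under $\beta^t$ is thus at most $2(x+\sqrt2\eta)$. Hence

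$$F^t(\Lambda)\le F^{t-1}(\Lambda^t)-x^2/2+2\eta(x+\sqrt2\eta)\le F^{t-1}(\Lambda^t)+5\eta^2.$$

Since $|\partial R/\partial\log\lambda_e|\le1$, the function $R$ varies by at most $N^2\log(2\kappa/\delta)$ on $\mathcal K^0$. Summing over $t$, every $\Lambda\in\mathcal K^T$ satisfies

$$\sum_{t,j}\beta^t_j\phi_j(\lambda_j,r^t)\le\frac{N^2\log(2\kappa/\delta)}\eta+5\eta T.$$

Finally, add $\delta$ to each entry of a certificate bounded by $\kappa$. This changes each drift by at most $1/T$ and gives a point of $\mathcal K^T$. The theorem follows from (1). ∎

**Question 2.** Can a gain of $\mathrm{poly}(N)\sqrt{T\log T}$, with no dependence on $\kappa$, be guaranteed in polynomial time?

## Appendix C. Omitted proofs

### C.1 Proof of Theorem 9

Let $\delta=1/(4NT)$ and $\eta=N\sqrt{\log(NT)/T}$. We may assume that $\eta\le1/4$, since otherwise the bound is trivial.

A test for $j$ is a fixed row with entries $\hat\lambda_k=\delta(1+\delta)^{m_k}$, for integers $m_k\ge0$. Its prior is $\prod_k\frac1{(m_k+1)(m_k+2)}$. Define

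$$\hat d_j(r)=d_j(\hat\lambda,r)+\delta\,v_j(\hat\lambda,r)+2N\delta.$$

The test accepts $r$ if $\hat d_j(r)\ge-1$, and its score is then $\min\{1,\hat d_j(r)\}$. The test with all $m_k=0$ accepts everything.

We verify $(*)$ with $U^t=[N]$ and $e^t=2/T$. Choose one test per action, and let $y$ be stationary for their rows. Let $r$ be accepted by all of them. Write $v_j$ for the spreads at $r$, and put $X=\sum_jy_jv_j$. Lemma 2 with $c_j=3/2+\delta v_j$ gives $X\le2N(3/2+\delta X)$, so $X\le6N$. Hence

$$\sum_jy_j\hat d_j(r)=\delta X+2N\delta\le2/T.$$

Now take a certificate with entries at most $\kappa(G)$, and round each entry up to the grid. Then $0\le\hat\lambda_k-\lambda_k\le\delta\hat\lambda_k+\delta$, so $d_j(\lambda,r)\le\hat d_j(r)$ on $[-1,1]^N$. By (1), the resulting tests stay alive and their scores are at least $s^t_j$.

Each exponent is $m_k=O(NT\log(\kappa(G)NT))$, so

$$\sum_j\log\frac1{\pi_j(\theta_j)}=O\big(N^2(\log(NT)+\log\log\kappa(G))\big).$$

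Lemma 5 gives the first claim. The second follows from the bound $\log\kappa(G)=O(N^2b)$ for $b$-bit payoffs. ∎

### C.2 Proof of Theorem 10

*The rewards.* Form $m=\lfloor N/2\rfloor$ disjoint pairs of actions, so that $h\le m/2$. Split the rounds into $h$ stages, each of length at least $T/(2h)$. Assign distinct pairs to the stages uniformly at random. Call an action *unused* if it lies in no assigned pair. Let $\varepsilon=1/(16T)$, and let $\xi_1,\dots,\xi_T$ be independent uniform signs.

In round $t$ of a stage with pair $(a,a')$, set $r_a=\varepsilon(1+\xi_t)$ and $r_{a'}=\varepsilon(1-\xi_t)$. Actions in the pairs of earlier stages get $-1$, and all other actions get $0$. The optimizer has one action for each stage and sign, and $u_L$ is given by these reward vectors.

*The optimizer's payoffs.* Against an unused action the optimizer always gets $1$. Against a used action $j$ with partner $j'$, the optimizer action with reward vector $r$ gets

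$$-\frac{r_j}2+\chi_j\,\frac{r_{j'}-r_j}{4\varepsilon}\in[-1,1].$$

Here $\chi_j\in\{0,1\}$ is chosen below. The learner's play does not depend on $\chi$.

*The Stackelberg value is at most zero.* Given $\alpha$, consider the last stage in its support. The pair of that stage has positive average reward under $\alpha$, while unused actions have reward zero. So any best response $j$ is used. Its reward is nonnegative and at least that of its partner, which gives $u_O(\alpha,j)\le0$.

*The expected payoff.* Consider stage $i$, with length $\ell$ and pair $(a,a')$. All sums below are over this stage. Let $o_t=1-\beta^t_a-\beta^t_{a'}$.

Condition on the signs and the first $i$ pairs. This fixes the learner's play in the stage. An action from an earlier pair pays the optimizer $1/2$. Any other action outside $\{a,a'\}$ pays $1$ if it is unused and $0$ otherwise, and it is unused with conditional probability at least $(m-h)/(m-i)\ge1/2$. So the actions outside the pair contribute at least $\frac12\mathbb E\sum_to_t$.

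Let $X=\sum_t\beta^t_{a'}\xi_t$ and $X'=-\sum_t\beta^t_a\xi_t$. Set $\chi_{a'}=1$ exactly when $X>0$, and $\chi_a=1$ exactly when $X'>0$. The pair then contributes at least $\frac12(X_++X'_+)-\varepsilon\ell$, where the subscript denotes the positive part. Both $X$ and $X'$ have mean zero, so

$$\mathbb E[X_++X'_+]=\tfrac12\mathbb E\big[|X|+|X'|\big]\ge\tfrac12\,\mathbb E\Big|\sum_t(1-o_t)\xi_t\Big|\ge\tfrac12\Big(\sqrt{\ell/2}-\mathbb E\sum_to_t\Big).$$

The last step uses Khintchine's inequality $\mathbb E|\sum_t\xi_t|\ge\sqrt{\ell/2}$.

The stage therefore pays at least $\frac14\sqrt{\ell/2}-\varepsilon\ell$ in expectation. Summing over the stages gives at least $\sqrt{hT}/8-1/16\ge\sqrt{hT}/16$. Some outcome of the random choices attains this total, and its game has $\mathsf{Val}(G)\le0$. ∎
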